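\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\rest}{\rho_{\mathrm{est}}}
\newcommand{\rstat}{\rho_{\mathrm{stat}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Kronecker IRK stage preconditioners with positive shifts for linear wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the best worst-case convergence factor of a Kronecker preconditioner with prescribed positive shifts for the IRK stage equations of self-adjoint wave equations. We allow a relaxation matrix, and we assume exact inner solves and a Butcher matrix with simple eigenvalues in the right half-plane. The best GMRES factor of a connected envelope of the spectrum is the value of a two-point spectral Nevanlinna--Pick problem. It is attained by the plain Richardson iteration, with an eigenbasis arbitrarily close to orthonormal in a stage-weighted energy (semi)norm. For the $s$-stage Gauss--Legendre method and the best shifts, this factor lies between $0.140$ and $1/7$ if $s=4$, is at most $8/9$ for every $s$, and is at least $\sqrt2-1-o(1)$ as $s\to\infty$. The stage weight is independent of the mesh and the time step, but it depends on the method.
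\end{abstract}

\paragraph*{MSC2020 class}
65F08, 65F10, 65L06, 65M22, 30E05

\section{Introduction and background}\label{sec_Intro}
In~\cite{OR}, Outrata and Rani analyzed the Kronecker preconditioners used in~\cite{Rani} for $s$-stage implicit Runge--Kutta (IRK) discretizations of
\begin{equation}\label{eqn_PDE}
u_{tt}-\mathcal{L}u=f .
\end{equation}
These replace the Butcher matrix $A$ by a triangular matrix $\tilde A$, so that one application costs $s$ real shifted elliptic solves. Extending~\cite{GO}, they reduce the preconditioned system to a one-parameter family of $s$-by-$s$ matrices. They then estimate the relative GMRES residual after $\ell$ steps by $\kappa_{\mathrm{est}}\,\rest^{\ell}$, where $\rest$ comes from a conformal map of an envelope of the eigenvalue curves and $\kappa_{\mathrm{est}}$ from the conditioning of the eigenbasis. Their procedure evaluates a given preconditioner, and it suggests a design question: \emph{keeping the same $s$ elliptic solves, how small can $\rest$ be made, and what does this cost in $\kappa_{\mathrm{est}}$?}

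We answer this for the class of Section~\ref{sec_Setup}, in which $\tilde A$ has prescribed positive eigenvalues and is accompanied by an $s$-by-$s$ relaxation matrix. The minimum of $\rest$ is a real version of the Lempert function of the symmetrized polydisc, evaluated at the spectra of $A$ and $\tilde A$. A minimizer can be chosen whose eigenvalue curves lie on circles centered at $1$ and whose eigenbasis has condition number at most $1+\varepsilon$ in a suitably weighted energy norm (Claim~\ref{clm_Main}). Hence, at the optimum, the estimate of~\cite{OR} becomes a rigorous bound, and a stationary iteration already achieves it. For Gauss--Legendre methods we then bound the optimum from both sides (Claims~\ref{clm_Small} and~\ref{clm_All}).

Stationary iterations of this kind have a long history. Relaxation matrices and the minimization of the worst-case spectral radius appear in~\cite{CB,CV}, for particular families and few stages. Triangular and blended splittings were developed in~\cite{HS,BM,BFI}, and mesh-independent condition numbers for wave equations in Nystr\"om form were proved in~\cite{CHL}. A construction available for every $s$ treats the conjugate pairs of eigenvalues of $A$ one at a time, see~\cite{CB,BB,South}. If $\phi$ is the largest argument of these eigenvalues, it gives the condition number $1/\cos\phi$ of~\cite{South} and the factor $\tan^2(\phi/2)$. For Gauss--Legendre methods this factor is $0.234$ at $s=4$ and tends to $1$, because $\phi\to\pi/2$, see~\cite{SV3}. We obtain $1/7$ at $s=4$, which is within two percent of the optimum, and $8/9$ for all $s$, in both cases with $s$ solves with a single matrix per iteration. We know of no earlier characterization of the optimum over the whole class.

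Our tools come from spectral Nevanlinna--Pick theory, see~\cite{BFT,AY,Costara,NPZ}, and we credit them where they are used. The main new step is a rank bound for extremal Pick matrices (Claim~\ref{clm_Dichotomy}). Its closest predecessor is the description of the geodesics of the symmetrized bidisc, which have degree at most two~\cite{PZ}.

We fix the setting in the rest of Section~\ref{sec_Intro}, bound $\rest$ from below in Section~\ref{sec_Spectral}, construct a minimizer in Section~\ref{sec_Eigenbasis} and treat the Gauss--Legendre methods in Section~\ref{sec_Gauss}. Each claim is stated at the end of the calculation that proves it.

\subsection{The stage equations and their preconditioners}\label{sec_Setup}
We write $\D$ for the open unit disc, $\Cp$ for the open right half-plane and $\sigma(\cdot)$ for the spectrum, counted with multiplicity. We assume that the spatial discretization of~\eqref{eqn_PDE} has a symmetric positive definite mass matrix $M$ and a symmetric positive semidefinite stiffness matrix $E$. In first-order form and with time step $h_t$, the stage equations have the matrix
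\begin{equation*}
\cT=I_s\otimes\sM-h_tA\otimes\sB,\qquad
\sM=\begin{bmatrix}M&\\&M\end{bmatrix},\quad
\sB=\begin{bmatrix}&M\\-E&\end{bmatrix}.
\end{equation*}
Throughout, \emph{$A$ is real and has simple eigenvalues, all in $\Cp$}. A \emph{Kronecker preconditioner with shifts} $\alpha=(\alpha_1,\dotsc,\alpha_s)$, $\alpha_j>0$, is given by
\begin{equation}\label{eqn_Prec}
\cP^{-1}=(R\otimes I)\bigl(I_s\otimes\sM-h_t\tilde A\otimes\sB\bigr)^{-1},
\end{equation}
where $R,\tilde A\in\R^{s\times s}$, $R$ is invertible and $\sigma(\tilde A)=\alpha$. An orthogonal change of the stage variables makes $\tilde A$ triangular. Apart from mass matrix solves, products with $E$ and linear combinations of stages, \eqref{eqn_Prec} therefore costs one solve with each matrix $M+h_t^2\alpha_j^2E$. We take these solves to be exact. The preconditioners of~\cite{OR} have $R=I$.

As in~\cite[Section 2]{OR}, the action of $\cP^{-1}\cT$ on a mode of $h_t\sM^{-1}\sB$ with eigenvalue $\theta\in\ii\R$ is given by
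\begin{equation*}
X_\theta=R\,(I-\theta\tilde A)^{-1}(I-\theta A).
\end{equation*}
We put $X_\infty=R\tilde A^{-1}A$ and let $\Gamma$ be the union of the spectra $\sigma(X_\theta)$ over $\theta\in\ii\R\cup\{\infty\}$. This compact set accounts for all meshes and all time steps.

\subsection{Measuring the convergence}
The Richardson iteration has the error propagator $I-\cP^{-1}\cT$, and so its worst-case factor is
\begin{equation*}
\rstat(\cP):=\max_{\xi\in\Gamma}|1-\xi| .
\end{equation*}
For GMRES we follow~\cite[Section 4]{OR} and enclose $\Gamma$ in an \emph{envelope}. By this we mean a compact, connected set $K\supseteq\Gamma$ that has more than one point, is symmetric about the real axis, has a connected complement and does not contain $0$. If $\psi$ maps $\D$ conformally onto the exterior of $K$ with $\psi(0)=\infty$, then
\begin{equation}\label{eqn_rhoK}
\rho(K):=\lim_{\ell\to\infty}\Bigl(\min_{\substack{\varphi(0)=1\\ \deg\varphi\le\ell}}\ \max_{\xi\in K}|\varphi(\xi)|\Bigr)^{1/\ell}=|\psi^{-1}(0)| ,
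\end{equation}
see~\cite{DTT}. We let $\rest(\cP)$ be the infimum of $\rho(K)$ over all envelopes, and $1$ if there is none. Taking discs centered at $1$ shows that
\begin{equation}\label{eqn_EstStat}
\rest(\cP)\le\rstat(\cP).
\end{equation}
If $R=I$, all eigenvalue curves pass through $1$ and $\Gamma$ is connected. Filling its holes does not change the maximum of any polynomial, so $\rest(\cP)$ is then the limit in~\eqref{eqn_rhoK} for $\Gamma$ itself.\footnote{For disconnected $\Gamma$, which requires $R\neq I$, the limit for $\Gamma$ itself can be smaller than $\rest(\cP)$. We do not minimize that quantity.}

\section{Spectral analysis}\label{sec_Spectral}
We call a family $\Sigma(\mu)$, $\mu\in\D$, of unordered $s$-tuples in $\Cp$ a \emph{link} if the monic polynomial with zeros $\Sigma(\mu)$ has coefficients that are holomorphic in $\mu$ and real for real $\mu$. For $s$-tuples $\Sigma_0,\Sigma_1$ in $\Cp$ that are closed under conjugation we set
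\begin{equation*}
\delta(\Sigma_0,\Sigma_1):=\inf\bigl\{\rho\in[0,1):\ \Sigma(0)=\Sigma_0,\ \Sigma(\rho)=\Sigma_1\ \text{for some link}\bigr\}.
\end{equation*}
The same definition makes sense for tuples in $\D$. Without the requirement of real coefficients it then gives the Lempert function of the symmetrized polydisc, see~\cite{NPZ}. Applying $z\mapsto1/z$ or the Cayley map $z\mapsto(z-1)/(z+1)$ to all entries turns links into links and leaves $\delta$ unchanged.

We first show that every envelope $K$ yields a link. For $\xi\notin K$ the matrix $R-\xi I=X_0-\xi I$ is invertible, and
\begin{equation*}
A_\xi:=(AR-\xi\tilde A)(R-\xi I)^{-1}
\end{equation*}
is holomorphic in the exterior of $K$, including $\xi=\infty$. We have $A_0=A$, $A_\infty=\tilde A$ and
\begin{equation*}
(I-\theta A_\xi)(R-\xi I)=(I-\theta\tilde A)R^{-1}(X_\theta-\xi I)R .
\end{equation*}
The right-hand side is invertible for $\theta\in\ii\R$. After division by $\theta$, so is its limit as $\theta\to\infty$. Thus $A_\xi$ has no eigenvalue on the imaginary axis, zero included. The exterior of $K$ is connected and $\sigma(A)\subset\Cp$, so $\sigma(A_\xi)\subset\Cp$ throughout it.

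We normalize $\psi$ by $\psi(\rho(K))=0$. This determines $\psi$ uniquely, so the symmetry of $K$ gives $\psi(\bar\mu)=\overline{\psi(\mu)}$. Then $\mu\mapsto\sigma(A_{\psi(\mu)})$ is a link with the value $\alpha$ at $0$ and the value $\sigma(A)$ at $\rho(K)$.

\begin{claim}\label{clm_Lower}
Every envelope $K$ of every Kronecker preconditioner with shifts $\alpha$ satisfies $\rho(K)\ge\delta(\alpha,\sigma(A))$.
\end{claim}

Next we express $\delta$ as a finite-dimensional minimum. Passing from a spectral to a classical Nevanlinna--Pick problem by similarity is the idea of Bercovici, Foias and Tannenbaum~\cite{BFT}. We need a version for real matrices and prescribed spectra, so we give the argument. Let $\Sigma_0,\Sigma_1$ be tuples in $\D$, let $0\le\rho<1$, and put $\mu_0=0$, $\mu_1=\rho$. We call $\rho$ \emph{feasible} if there are $C_0,C_1\in\R^{s\times s}$ with
\begin{equation}\label{eqn_Pick}
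\sigma(C_j)=\Sigma_j\qquad\text{and}\qquad
\Pi:=\left[\frac{I-C_i^TC_j}{1-\mu_i\mu_j}\right]_{i,j=0,1}\succeq0 .
\end{equation}
With normal $C_0,C_1$ both diagonal blocks of $\Pi$ are positive definite, and only the second block depends on $\rho$. Hence all $\rho$ close to $1$ are feasible. Since~\eqref{eqn_Pick} forces $\|C_j\|\le1$, compactness gives a smallest feasible $\rho$.

Suppose that a link takes the values $\Sigma_0,\Sigma_1$ at $0,\rho$. Fix $\varrho\in(\rho,1)$ and let $Q(\mu)$ be the companion matrix of $\Sigma(\varrho\mu)$. On the unit circle, the solution $H(\mu)\succeq I$ of $H-Q^*HQ=I$ is continuous and has real Fourier coefficients. A Fej\'er mean $\hat H$ of sufficiently high order still satisfies $\hat H\succ0$ and $\hat H-Q^*\hat HQ\succ0$. By the matrix Fej\'er--Riesz theorem~\cite{DR}, $\hat H=F^*F$ for a matrix polynomial $F$ that is invertible on $\overline{\D}$. Under the normalization $F(0)\succ0$ this factor is unique, so it has real coefficients.

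The function $FQF^{-1}$ is contractive on the circle and hence in $\D$. Its Pick matrix at the nodes $0$ and $\rho/\varrho$ is therefore positive semidefinite, see~\cite{AM}. So $\rho/\varrho$ is feasible, and by compactness so is its limit $\rho$ as $\varrho\to1$.

For the converse we use the standard realization argument, see again~\cite{AM}. Let~\eqref{eqn_Pick} hold, put $r=\rank\Pi$ and write $\Pi=L^TL$ with $L=[L_0,L_1]$ and $L_j\in\R^{r\times s}$. The identities
\begin{equation*}
I+\mu_i\mu_jL_i^TL_j=C_i^TC_j+L_i^TL_j
\end{equation*}
state that two Gram matrices agree. Hence there is a real orthogonal matrix of order $s+r$ with
\begin{equation}\label{eqn_Orth}
\begin{bmatrix}a&b\\c&d\end{bmatrix}\begin{bmatrix}I\\ \mu_jL_j\end{bmatrix}=\begin{bmatrix}C_j\\L_j\end{bmatrix},\qquad j=0,1.
\end{equation}
Solving these relations gives
\begin{equation}\label{eqn_Real}
L_j=(I-\mu_jd)^{-1}c,\qquad C_j=\Phi(\mu_j),\qquad \Phi(\mu):=a+\mu b(I-\mu d)^{-1}c .
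\end{equation}
With $y=(I-\mu d)^{-1}cx$, the orthogonal matrix maps $(x,\mu y)$ to $(\Phi(\mu)x,y)$, so that
\begin{equation}\label{eqn_Energy}
\|x\|^2-\|\Phi(\mu)x\|^2=(1-|\mu|^2)\|y\|^2 .
\end{equation}
Thus $\Phi$ is contractive in $\D$ and unitary at all but finitely many points of the circle. Suppose that $\Phi(\mu)x=\zeta x$ with $\|x\|=|\zeta|=1$ at some $\mu\in\D$. The maximum principle makes $x^*\Phi x$ constant, which gives $C_0x=\zeta x$ and contradicts $\Sigma_0\subset\D$. So $\sigma(\Phi(\mu))$ stays in $\D$ and is a link.

\begin{claim}\label{clm_Pick}
The number $\delta(\Sigma_0,\Sigma_1)$ is the smallest feasible $\rho$ in~\eqref{eqn_Pick}. It is attained by a link, is less than $1$, and is positive unless $\Sigma_0=\Sigma_1$.
\end{claim}

\section{The eigenbasis of an optimally preconditioned system}\label{sec_Eigenbasis}
We now turn an optimal link back into a preconditioner. The obstacle is the size $r$ in~\eqref{eqn_Orth}, which can be as large as $2s$, whereas $X_\theta$ has order $s$. We show that optimality removes this obstacle.

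\subsection{The rank of an extremal Pick matrix}
Let $\Sigma_0\neq\Sigma_1$ and let~\eqref{eqn_Pick} hold with $\rho=\delta(\Sigma_0,\Sigma_1)>0$. For real $W_0,W_1$, replacing $C_j$ by $e^{\varepsilon W_j}C_je^{-\varepsilon W_j}$ keeps the spectra and changes $\Pi$ to $\Pi+\varepsilon\dot\Pi+O(\varepsilon^2)$, where $\dot\Pi$ is linear in $(W_0,W_1)$. If $\ker\Pi$ were trivial, or if some $\dot\Pi$ were positive definite on $\ker\Pi$, we would get a positive definite Pick matrix and could decrease $\rho$.

Hence the restrictions of the forms $\dot\Pi$ to $\ker\Pi\neq\{0\}$ make up a linear space that misses the open cone of positive definite forms. By separation, some non-zero positive semidefinite matrix is orthogonal to this space. Factoring it as $YY^T$, we obtain a real $Y\neq0$ with row blocks $Y_0,Y_1$ such that
\begin{equation}\label{eqn_Mult}
L_0Y_0+L_1Y_1=0\qquad\text{and}\qquad\tr(Y^T\dot\Pi Y)=0\quad\text{for all }W_0,W_1 .
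\end{equation}
We introduce the rational matrix functions
\begin{equation*}
f=\sum_j\frac{Y_j}{\mu-\mu_j},\quad g=\sum_j\frac{C_jY_j}{\mu-\mu_j},\quad
f^\sharp=\sum_j\frac{Y_j^T}{1-\mu_j\mu},\quad g^\sharp=\sum_j\frac{(C_jY_j)^T}{1-\mu_j\mu},
\end{equation*}
which satisfy $f^*=\mu f^\sharp$ and $g^*=\mu g^\sharp$ on the unit circle. With $H_j:=Y_j\,g^\sharp(\mu_j)$, differentiating~\eqref{eqn_Pick} gives
\begin{equation*}
\tr(Y^T\dot\Pi Y)=-2\sum_j\tr\bigl((W_jC_j-C_jW_j)H_j\bigr).
\end{equation*}
The second condition in~\eqref{eqn_Mult} therefore reads
\begin{equation}\label{eqn_Comm}
C_jH_j=H_jC_j,\qquad j=0,1.
\end{equation}

By~\eqref{eqn_Real} we have $\Phi(\mu)-C_j=(\mu-\mu_j)\,b(I-\mu d)^{-1}L_j$, so the first condition in~\eqref{eqn_Mult} gives $\Phi f=g$. As $\Phi$ is unitary on the circle, it follows that $f^\sharp=g^\sharp\Phi$ there, and hence identically.

Now consider $\Delta:=gg^\sharp-ff^\sharp$. Its only possible singularities in $\overline{\D}$ are simple poles at $\mu_0$ and $\mu_1$. The residue at $\mu_j$ is
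\begin{equation*}
C_jY_j\,g^\sharp(\mu_j)-Y_j\,g^\sharp(\mu_j)\Phi(\mu_j)=C_jH_j-H_jC_j ,
\end{equation*}
which vanishes by~\eqref{eqn_Comm}. So $\mu\Delta(\mu)$ is holomorphic on $\overline{\D}$ and zero at the origin. On the circle it equals the Hermitian matrix $gg^*-ff^*$, so it is constant, and therefore zero. In particular, $f$ and $g=\Phi f$ have the same column space at every point of the circle. Over the field $\R(\mu)$ of rational functions, the column space of $f$ is thus invariant under $\Phi$. Its dimension $k$ is positive because $Y\neq0$ and $\mu_0\neq\mu_1$. There are two cases.

If $k<s$, the characteristic polynomial of $\Phi$ factors over $\R(\mu)$ into monic polynomials of degrees $k$ and $s-k$. Their zeros are eigenvalues of $\Phi(\mu)$, so their coefficients are bounded in $\D$ and have no poles there. Each factor therefore defines a link.

If $k=s$, choose a real $\mu\notin\{0,\rho\}$ with $\rank f(\mu)=s$. The columns of $Y$ lie in $\ker L$, so the map
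\begin{equation*}
(x_0,x_1)\mapsto\frac{x_0}{\mu}+\frac{x_1}{\mu-\rho}
\end{equation*}
sends $\ker L$, which has dimension $2s-r$, onto $\R^s$. For $x\in\ker c$ the vector $(\mu x,(\rho-\mu)x)$ lies in $\ker L$ by~\eqref{eqn_Real}, and it is sent to zero. Counting dimensions gives $2s-r\ge s+(s-\rank c)$, that is, $\rank c\ge r$.

\begin{claim}\label{clm_Dichotomy}
Let~\eqref{eqn_Pick} hold with $\rho=\delta(\Sigma_0,\Sigma_1)>0$. Then at least one of the following is true.
\begin{enumerate}
\item[(a)] We have $r\le s$, and $c$ and $L_1$ have full row rank.
\item[(b)] Each $\Sigma_j$ splits into two non-empty tuples $\Sigma_j',\Sigma_j''$, closed under conjugation and of sizes independent of $j$, with $\delta(\Sigma_0',\Sigma_1')\le\rho$ and $\delta(\Sigma_0'',\Sigma_1'')\le\rho$.
\end{enumerate}
\end{claim}

\subsection{Constructing the preconditioner}
We show by induction on $s$ that for all $\Sigma_0,\Sigma_1$ there are real matrices $C_0,C_1$ with these spectra, a real invertible $\hat R$ and a real $\hat L$ of full row rank such that, for $|w|=1$,
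\begin{equation}\label{eqn_Goal}
\begin{gathered}
I-\hat R\,(I-wC_0)^{-1}(I-wC_1)=V(w)\hat L,\\
N(w):=\hat LV(w)=\diag\bigl(\rho_1U_1(w),\rho_2U_2(w),\dotsc\bigr).
\end{gathered}
\end{equation}
Here $V$ is continuous, the blocks $U_i(w)$ are unitary, and the constants satisfy $0<\rho_i\le\delta(\Sigma_0,\Sigma_1)$.

If $\Sigma_0=\Sigma_1$, we take $C_0=C_1$, $\hat R=I$ and $\hat L$ with no rows. In case (b) of Claim~\ref{clm_Dichotomy} we take the direct sum of the solutions for the two smaller pairs. In case (a), let $L_1^+$ be a real right inverse of $L_1$ and set
\begin{equation*}
\hat L:=L_1,\qquad\hat R:=I-\rho L_1^+dL_1 .
\end{equation*}
Then $\det\hat R=\det(I-\rho d)\neq0$ and $L_1\hat R=(I-\rho d)L_1=c$. Since $C_0=a$ and $C_1=a+\rho bL_1$, the first line of~\eqref{eqn_Goal} holds with
\begin{equation*}
V(w)=\rho\bigl(L_1^+d+w\hat R(I-wa)^{-1}b\bigr),
\quad\text{and}\quad
\hat LV(w)=\rho\bigl(d+wc(I-wa)^{-1}b\bigr).
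\end{equation*}
The last bracket is unitary for $|w|=1$, by the calculation~\eqref{eqn_Energy} with the roles of the two blocks exchanged. This completes the induction.

To find the eigenbasis, complete $\hat L$ by real rows $L'$ to an invertible matrix, and let $Z$ be that matrix with $L'$ replaced by $\gamma L'$, $\gamma>0$. With $B(w):=L'V(w)N(w)^{-1}$ we have
\begin{equation}\label{eqn_Eig}
Z\,V\hat L\,Z^{-1}=\begin{bmatrix}N&0\\ \gamma L'V&0\end{bmatrix}
=\begin{bmatrix}I&0\\ \gamma B&I\end{bmatrix}\begin{bmatrix}N&0\\0&0\end{bmatrix}\begin{bmatrix}I&0\\ \gamma B&I\end{bmatrix}^{-1}.
\end{equation}
The middle factor is normal and $B$ is bounded on the circle. So~\eqref{eqn_Eig} has an eigenbasis of condition number $1+O(\gamma)$, uniformly in $w$.

We apply this with $\Sigma_0$ and $\Sigma_1$ the Cayley images of $\alpha$ and $\sigma(A)$. The eigenvalues of $A$ are simple, so after a real similarity transformation of~\eqref{eqn_Goal} we may assume $C_1=(A-I)(A+I)^{-1}$. We define
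\begin{equation*}
\tilde A:=(I+C_0)(I-C_0)^{-1},\qquad R:=(I+A)^{-1}\hat R\,(I+\tilde A).
\end{equation*}
Then $\sigma(\tilde A)=\alpha$. The map $w=(1+\theta)/(1-\theta)$ takes $\ii\R\cup\{\infty\}$ onto the unit circle. We have $(1+w)(I-\theta A)=(I-wC_1)(I+A)$, and likewise for $\tilde A$ and $C_0$. Therefore
\begin{equation*}
I-X_\theta=(I+A)^{-1}\,V(w)\hat L\,(I+A).
\end{equation*}
In the inner product with the matrix $G:=(I+A)^TZ^TZ(I+A)$, this is unitarily equivalent to~\eqref{eqn_Eig}. In particular, $\rstat(\cP)\le\delta(\alpha,\sigma(A))$. Together with~\eqref{eqn_EstStat} and Claim~\ref{clm_Lower}, this shows that $\cP$ minimizes both factors.

It remains to return to the full system. Let $\sN=\diag(E,M)$ be the matrix of the energy. The product $\sN\sM^{-1}\sB$ is skew-symmetric and $\sM^{-1}\sB$ vanishes on $\ker\sN$. Modulo $\ker\sN$, the operator $h_t\sM^{-1}\sB$ is thus skew-adjoint in the energy inner product, and it has an orthonormal eigenbasis with imaginary eigenvalues. In this basis $\cP^{-1}\cT$ is a direct sum of matrices $X_\theta$, and the sum is orthogonal with respect to $G\otimes\sN$. We have proved our main result.

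\begin{claim}\label{clm_Main}
Let $A$ be real with simple eigenvalues in $\Cp$, let $\alpha_1,\dotsc,\alpha_s>0$ and put $\delta=\delta(\alpha,\sigma(A))$. Over all Kronecker preconditioners~\eqref{eqn_Prec} with shifts $\alpha$,
\begin{equation*}
\min_{\cP}\rest(\cP)=\min_{\cP}\rstat(\cP)=\delta<1 .
\end{equation*}
There is a common minimizer $(R,\tilde A)$ for which $\Gamma$ lies on at most $s$ circles centered at $1$, possibly of radius zero. For every $\varepsilon>0$ there is a positive definite $G\in\R^{s\times s}$, depending only on $A$, $\alpha$ and $\varepsilon$, such that this minimizer satisfies
\begin{equation}\label{eqn_Bound}
\bigl\|(I-\cP^{-1}\cT)^\ell x\bigr\|_{G\otimes\sN}\le(1+\varepsilon)\,\delta^\ell\,\|x\|_{G\otimes\sN}
\end{equation}
for all $x$, all $\ell\ge1$, all $h_t>0$ and all $M\succ0$, $E\succeq0$. If $E\succ0$, then $\cP^{-1}\cT$ has an eigenbasis of condition number at most $1+\varepsilon$ in this norm.
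\end{claim}

For Neumann problems, \eqref{eqn_Bound} holds in the energy seminorm. The Jordan blocks found in~\cite[Section 3]{OR} may still be present, but they do not affect the energy.

In particular, take any preconditioner of~\cite{OR} whose $\tilde A$ has a positive diagonal. Then there is another one, with the same elliptic solves, for which the Richardson factor is at most the GMRES factor $\rest$ of the first. Using it requires neither inner products nor a stored Krylov basis. This comparison concerns the worst case over the whole imaginary axis. On a fixed mesh or for smooth data the first preconditioner may well be faster.

\section{The convergence for Gauss--Legendre methods}\label{sec_Gauss}
Let $A$ now belong to the $s$-stage Gauss--Legendre method and let
\begin{equation*}
\delta_s:=\inf_{\alpha}\,\delta(\alpha,\sigma(A))
\end{equation*}
be the optimum over all positive shifts. We work with the reciprocals, that is, with the numbers $1/\alpha_j$ and the eigenvalues $z_1,\dotsc,z_s$ of $A^{-1}$. We also parametrize links by $t=(1+\mu)/(1-\mu)\in\Cp$. If a link takes two given values at $t=1$ and $t=\tau>1$, then
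\begin{equation}\label{eqn_tau}
\delta\le\frac{\tau-1}{\tau+1}.
\end{equation}
The order of the two values does not matter, as $t\mapsto\tau/t$ exchanges them.

Put $p(z):=\prod_j(z+z_j)$. It is classical that $p(z)/p(-z)$ is the diagonal Pad\'e approximant of $e^z$ and that $z_j\in\Cp$, see~\cite{HW}. Explicitly,
\begin{equation}\label{eqn_ODE}
p(z)=\sum_{k=0}^s\frac{(2s-k)!}{k!\,(s-k)!}\,z^k,\qquad\text{so that}\qquad zp''-(z+2s)p'+sp=0 .
\end{equation}
The logarithmic derivative of $p(z)/p(-z)$ is $1+O(z^{2s})$. Clearing denominators and comparing leading coefficients gives
\begin{equation}\label{eqn_Wronski}
p'(z)p(-z)+p(z)p'(-z)=p(z)p(-z)-(-1)^sz^{2s}.
\end{equation}
Hence the zeros of $p$ are simple, and Claim~\ref{clm_Main} applies. Also, $p'$ has the same sign at all real zeros of $p$, so there is at most one of them.

\subsection{Lower bounds and few stages}
For the lower bound we use the half-plane form of Costara's functions~\cite{Costara}. Fix $z$ with $\re z\ge0$ and $\im z>0$. To a tuple $(v_1,\dotsc,v_s)$ in $\Cp$ we assign the number $\eta$ defined by
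\begin{equation*}
\frac1{z+\eta}=\frac1s\sum_{j=1}^s\frac1{z+v_j}.
\end{equation*}
The map $v\mapsto1/(z+v)$ sends $\Cp$ onto a convex set, and it does the same for the closed upper half-plane with $\infty$ added. So $\eta\in\Cp$ always, and $\im\eta\ge0$ if all $v_j$ are real. For the tuple $(z_j)$ we get $\eta_s(z)=sp(z)/p'(z)-z$.

Along a link, $\eta$ is a holomorphic map of $\D$ into $\Cp$. The pseudo-hyperbolic distance in $\Cp$ from a point of argument $-\vartheta<0$ to the quadrant $\im\eta\ge0$ equals $\tan(\vartheta/2)$. The Schwarz--Pick lemma therefore gives
\begin{equation}\label{eqn_LowerGauss}
\delta_s\ge\tan\bigl(-\tfrac12\arg\eta_s(z)\bigr).
\end{equation}
For $s=2,3,4$ we take $z=\ii\sqrt{12},\,5\ii,\,7\ii$. Then $\eta_s(z)$ is a positive multiple of $4\sqrt3-\ii$, of $79-18\ii$ and of $9007-2577\ii$, respectively. This gives $\delta_2\ge7-4\sqrt3$, $\delta_3>0.112$ and $\delta_4>0.140$.

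For large $s$, the functions $m_s(\zeta):=(p'/p)(2s\zeta)$ are bounded by $1/(2\re\zeta)$ on $\Cp$ and form a normal family. By~\eqref{eqn_ODE},
\begin{equation*}
\zeta m_s'/s+2\zeta m_s^2-2(\zeta+1)m_s+1=0 .
\end{equation*}
Any limit $m$ thus satisfies $1/m=\zeta+1\pm\sqrt{1+\zeta^2}$, and the bound at $+\infty$ selects the plus sign. Hence $\eta_s(2s\zeta)/s\to1-\zeta+\sqrt{1+\zeta^2}$. This tends to $1-\ii$ as $\zeta\to\ii$, so~\eqref{eqn_LowerGauss} gives $\liminf\delta_s\ge\tan(\pi/8)=\sqrt2-1$.

For $s\le4$ we can write down good links. Let $q(z)=(z+\nu)^s$, which corresponds to the single shift $1/\nu$, and let the subscripts $e$ and $o$ denote even and odd parts. We take
\begin{equation*}
(\nu^2,\,k,\,\tau^2)=\Bigl(12,\,1,\,\frac43\Bigr),\quad\Bigl(20,\,\frac3{\sqrt5},\,\frac95\Bigr),\quad\Bigl(42,\,\frac{36}{35},\,\frac{7776}{4375}\Bigr)
\end{equation*}
for $s=2,3,4$. In each case $kq_o=\tau p_o$. So the polynomial
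\begin{equation*}
F(z,t):=\frac{\tau^2-t^2}{\tau^2-1}\,p_e(z)+t\,p_o(z)+\frac{t^2-1}{\tau^2-1}\,k\,q_e(z)
\end{equation*}
equals $p$ at $t=1$ and $kq$ at $t=\tau$. Its leading coefficient in $z$ is $1$, $t$ and $(\tau^2-k+(k-1)t^2)/(\tau^2-1)$, respectively, and does not vanish for $t\in\Cp$. By continuity, the negatives of its zeros form a link provided that $F(\ii y,t)\neq0$ for all real $y$ and all $t\in\Cp$.

Now $F(\ii y,\ii u)$ is a real polynomial in $u$ of degree at most two, and we need it to have no non-real zeros. For $s=2$ and $s=3$ its discriminant is $36y^2$ and $y^4(y^2+15)$, and at $y=0$ the polynomial is a non-zero constant. For $s=4$ and $x=y^2/42$ the discriminant is a positive multiple of
\begin{equation*}
\frac{3401^2}{90}\,x(1-x)^2+(3x^2-198x+8)(637x^2-1230x+565).
\end{equation*}
Since $3401^2/90>128520$ and $x\ge0$, this is at least
\begin{equation*}
1911x^4-1296x^3-6709x^2+6810x+4520\ \ge\ x\bigl(x-\tfrac43\bigr)^2(1911x+3800)+4520>0 .
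\end{equation*}
All three families are therefore links, and~\eqref{eqn_tau} applies. For $s=4$ we note that $\tau<4/3$.

\begin{claim}\label{clm_Small}
For the Gauss--Legendre methods,
\begin{equation*}
\delta_2=7-4\sqrt3,\qquad0.112<\delta_3\le\frac{3-\sqrt5}{3+\sqrt5},\qquad0.140<\delta_4<\frac17 .
\end{equation*}
The upper bounds are achieved with the single shifts $1/\sqrt{12}$, $1/\sqrt{20}$ and $1/\sqrt{42}$. Moreover, $\liminf_{s\to\infty}\delta_s\ge\sqrt2-1$.
\end{claim}

Table~\ref{tab_Factors} compares these values with earlier schemes. The pairwise construction replaces each quadratic factor $z^2+2z\re z_j+|z_j|^2$ of $p$ by $(z+|z_j|)^2$. It is optimal for $s=2$, but not for $s=3$ or $s=4$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $s=2$ & $s=3$ & $s=4$\\
\hline
triangular (LD) splitting~\cite{HS} & 0.143 & 0.303 & 0.435\\
triangular splitting~\cite{BFI} & 0.134 & 0.254 & 0.329\\
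pairwise construction, $\tan^2(\phi/2)$ & 0.072 & 0.160 & 0.234\\
upper bound of Claim~\ref{clm_Small} & 0.072 & 0.146 & 0.143\\
lower bound of Claim~\ref{clm_Small} & 0.072 & 0.112 & 0.140\\
\hline
\end{tabular}
\caption{Rounded values of $\rstat$ for Gauss--Legendre methods. The first two rows are taken from~\cite[Table 2]{BFI}. Those two schemes use no relaxation, and their factors vanish at $\theta=0$ and $\theta=\infty$, which we do not require.}\label{tab_Factors}
\end{table}

\subsection{Arbitrarily many stages}
The pairwise construction deteriorates because a few of the $z_j$ lie relatively close to the imaginary axis. We link each of these together with a group of well separated eigenvalues. We write $\mathcal{D}[l,u]$ for the closed disc whose diameter is the real interval $[l,u]$, and we call a matrix \emph{accretive} if its Hermitian part is positive definite.

We first build the link for one group of size $m$. Let $\beta=1/16$ and $e_k=\sqrt{k(k-1+2\beta)}$. Let $D$ be the symmetric and $S$ the skew-symmetric tridiagonal matrix, indexed by $0,\dotsc,m-1$, with
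\begin{equation*}
D_{kk}=2(k+\beta),\qquad D_{k-1,k}=S_{k-1,k}=e_k .
\end{equation*}
The leading principal minors $h_k$ of $\omega D-S-2\beta tI$ satisfy $h_0=1$ and
\begin{equation*}
h_{k+1}=2\bigl((k+\beta)\omega-\beta t\bigr)h_k-e_k^2(\omega^2-1)h_{k-1}.
\end{equation*}
Up to a change of variables this is the Meixner--Pollaczek recurrence, see~\cite{KLS}. As one checks by logarithmic differentiation in $x$, its solution has the generating function
\begin{equation*}
\sum_{k\ge0}h_k\frac{x^k}{k!}=\bigl(1-(\omega-1)x\bigr)^{-\beta(1+t)}\bigl(1-(\omega+1)x\bigr)^{-\beta(1-t)} .
\end{equation*}
The coefficient of $\omega^k$ in $h_k$ is the rising factorial $(2\beta)_k>0$. These coefficients are the leading minors of $D$, so $D\succ0$. Hence
\begin{equation*}
J(t):=D^{-1/2}(S+2\beta tI)D^{-1/2}
\end{equation*}
is accretive for $t\in\Cp$. At $t=1$ and $t=17$ the second exponent in the generating function is $0$ and $1$, and we read off
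\begin{equation*}
h_m=(2\beta)_m(\omega-1)^m\qquad\text{and}\qquad h_m=(2\beta)_m(\omega-1)^{m-1}(\omega-1-16m).
\end{equation*}
So $J(1)$ has only the eigenvalue $1$, and $\sigma(J(17))=(T,1,\dotsc,1)$ with $T=16m+1$.

Now let
\begin{equation}\label{eqn_Group}
\omega_1\in\mathcal{D}[\tfrac1{17},\,8m+9]\qquad\text{and}\qquad\omega_2,\dotsc,\omega_m\in\mathcal{D}[\tfrac9{17},\,9].
\end{equation}
We can write $\omega_1=(u+v_1)/2$ and $\omega_k=(1+v_k)/2$ for $k\ge2$, with $u\in\mathcal{D}[1/T,T]$ and all $v_k\in\mathcal{D}[1/17,17]$. Consider the maps $\chi$ given by
\begin{equation*}
\frac{\chi(x)-1}{\chi(x)+1}=\lambda\,\frac{x-1}{x+1},\qquad|\lambda|\le1 .
\end{equation*}
They fix $1$, and they preserve accretivity because a matrix is accretive exactly when its Cayley transform is a strict contraction. Among them we can choose $\chi_0,\dotsc,\chi_m$ with $\chi_0(T)=u$ and $\chi_k(17)=v_k$. Let $U$ be unitary with $U^*J(17)U$ triangular and $T$ first on its diagonal. Then
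\begin{equation}\label{eqn_Psi}
\Psi(t):=\tfrac12\,\chi_0\bigl(U^*J(t)U\bigr)+\tfrac12\diag\bigl(\chi_1(t),\dotsc,\chi_m(t)\bigr)
\end{equation}
is holomorphic and accretive on $\Cp$. At $t=1$ the second term is $I/2$, so $\Psi(1)$ has only the eigenvalue $1$. At $t=17$ both terms are triangular, so $\sigma(\Psi(17))=(\omega_1,\dotsc,\omega_m)$.

Next we divide the Gauss--Legendre eigenvalues into such groups. We use two theorems of Saff and Varga on the zeros $x+\ii y$ of the Pad\'e numerator $p$. These zeros have modulus less than $2s+4/3$~\cite{SV2}, and none of them satisfies $y^2<4(s+1)(x+s+1)$~\cite{SV1}. With $\nu:=2s+2$ and $\zeta_j:=z_j/\nu$, this implies
\begin{equation*}
|\zeta_j|\le1\qquad\text{and}\qquad|\zeta_j|+\re\zeta_j\ge1 ,
\end{equation*}
and hence $0\le1-|\zeta_j|^2\le2\re\zeta_j$. We apply the automorphism of $\Cp$ given by
\begin{equation*}
\omega(\zeta):=\frac2{\zeta-\ii}-\ii=-\ii\,\frac{\zeta+\ii}{\zeta-\ii}=\frac{2\re\zeta+\ii(1-|\zeta|^2)}{|\zeta-\ii|^2},\qquad\omega(1)=1 .
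\end{equation*}
Exactly $n=\lfloor s/2\rfloor$ of the $\zeta_j$ lie in the open upper half-plane, say the first $n$. Their images $x_j+\ii y_j$ have modulus greater than $1$ and satisfy $0\le y_j\le x_j$. In particular, $x_j\ge1/\sqrt2$. Moreover, \eqref{eqn_Wronski} at $z=-\ii\nu$ gives $\re(p'/p)(-\ii\nu)<1/2$, so that
\begin{equation}\label{eqn_Budget}
\sum_{j=1}^nx_j\le\sum_{j=1}^s\re\omega(\zeta_j)=2\nu\re\frac{p'}{p}(-\ii\nu)<2s+2 .
\end{equation}

A point $x+\ii y$ with $0\le y\le x$ lies in $\mathcal{D}[l,u]$ if $(x-l)(u-x)-x^2\ge0$. We call $j\le n$ \emph{small} if $x_j<4$ and \emph{large} otherwise. Small points lie in $\mathcal{D}[9/17,9]$, because the corresponding concave function of $x$ is positive at $1/\sqrt2$ and at $4$. For large $j$ put $m_j=\lfloor x_j/4\rfloor$. Then $8m_j+9-x_j>x_j+1$ and $(x_j-\frac1{17})(x_j+1)>x_j^2$, so the point lies in $\mathcal{D}[1/17,8m_j+9]$.

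By~\eqref{eqn_Budget}, the integer $\sum m_j$ is less than $(s+1)/2$, and so it is at most $n$. There are thus enough small points to give each large point $m_j-1$ companions of its own. The remaining small points form groups of size one. Every group satisfies~\eqref{eqn_Group}.

We join the spectra of the matrices~\eqref{eqn_Psi} of all groups and map them back by $\omega^{-1}$. This gives a holomorphic family $\Sigma_+(t)$ of $n$-tuples in $\Cp$ with $\Sigma_+(1)=(1,\dotsc,1)$ and $\Sigma_+(17)=(\zeta_1,\dotsc,\zeta_n)$. Its union with $\overline{\Sigma_+(\bar t)}$ is a link. For odd $s$ the remaining $\zeta_j$ lies in $[1/2,1]$, and we add a real map $\chi$ with $\chi(17)=\zeta_j$. After scaling by $\nu$, \eqref{eqn_tau} with $\tau=17$ gives $\delta\le8/9$ for the single shift $1/\nu$. Claim~\ref{clm_Main} then supplies $R$ and $\tilde A$.

Finally, we may drop $R$ and keep $\tilde A$. This replaces $X_\theta$ by $X_0^{-1}X_\theta$. If $X_\theta x=\xi X_0x$ and $x^*Gx=1$, then
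\begin{equation*}
\xi=\frac{x^*GX_\theta x}{x^*GX_0x},
\end{equation*}
and both the numerator and the denominator are within $\frac89(1+\varepsilon)$ of $1$. Letting $\varepsilon\to0$ bounds the modulus and the argument of $\xi$.

\begin{claim}\label{clm_All}
For every $s$, the $s$-stage Gauss--Legendre method has a Kronecker preconditioner~\eqref{eqn_Prec} with all shifts equal to $1/(2s+2)$ that has the properties in Claim~\ref{clm_Main} with $\delta\le8/9$. With the same $\tilde A$ and $R=I$,
\begin{equation*}
\Gamma\subseteq\bigl\{\xi:\ \tfrac1{17}\le|\xi|\le17,\ |\arg\xi|\le2\arcsin\tfrac89\bigr\}.
\end{equation*}
This set is an envelope independent of $s$, so $\rest$ is bounded away from $1$ uniformly in $s$ also without relaxation.
\end{claim}

Claim~\ref{clm_All} concerns convergence factors. In the unweighted energy norm, the constant $1+\varepsilon$ in~\eqref{eqn_Bound} is multiplied by the square root of the condition number of $G$. This is independent of the mesh and the time step, but we have not bounded it in terms of $s$, so we do not claim iteration counts that are uniform in $s$. The matrices $R$ and $\tilde A$ come from the non-convex problem~\eqref{eqn_Pick} and its smaller instances in case (b). These have to be solved once per method and choice of shifts, and we have not done so numerically. Whether $\delta_s$ converges, and to which point of $[\sqrt2-1,\,8/9]$, remains open.

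\begin{thebibliography}{99}

\bibitem{AM} J.~Agler and J.~E.~McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. AMS, 2002.

\bibitem{AY} J.~Agler and N.~J.~Young. The hyperbolic geometry of the symmetrized bidisc. \emph{J. Geom. Anal.}, 14:375--403, 2004.

\bibitem{BB} S.~Basting and E.~B\"ansch. Preconditioners for the discontinuous Galerkin time-stepping method of arbitrary order. \emph{ESAIM Math. Model. Numer. Anal.}, 51:1173--1195, 2017.

\bibitem{BFT} H.~Bercovici, C.~Foias and A.~Tannenbaum. A spectral commutant lifting theorem. \emph{Trans. Amer. Math. Soc.}, 325:741--763, 1991.

\bibitem{BFI} L.~Brugnano, G.~Frasca Caccia and F.~Iavernaro. Efficient implementation of Gauss collocation and Hamiltonian boundary value methods. \emph{Numer. Algorithms}, 65:633--650, 2014. arXiv:1304.0974.

\bibitem{BM} L.~Brugnano and C.~Magherini. Blended implementation of block implicit methods for ODEs. \emph{Appl. Numer. Math.}, 42:29--45, 2002.

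\bibitem{CHL} M.~R.~Clines, V.~E.~Howle and K.~R.~Long. Efficient order-optimal preconditioners for implicit Runge--Kutta and Runge--Kutta--Nystr\"om methods applicable to a large class of parabolic and hyperbolic PDEs. arXiv:2206.08991, 2022.

\bibitem{CB} G.~J.~Cooper and J.~C.~Butcher. An iteration scheme for implicit Runge--Kutta methods. \emph{IMA J. Numer. Anal.}, 3:127--140, 1983.

\bibitem{CV} G.~J.~Cooper and R.~Vignesvaran. Some schemes for the implementation of implicit Runge--Kutta methods. \emph{J. Comput. Appl. Math.}, 45:213--225, 1993.

\bibitem{Costara} C.~Costara. On the spectral Nevanlinna--Pick problem. \emph{Studia Math.}, 170:23--55, 2005.

\bibitem{DTT} T.~A.~Driscoll, K.-C.~Toh and L.~N.~Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40:547--578, 1998.

\bibitem{DR} M.~A.~Dritschel and J.~Rovnyak. The operator Fej\'er--Riesz theorem. In \emph{A Glimpse at Hilbert Space Operators}, pages 223--254. Birkh\"auser, 2010.

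\bibitem{GO} M.~J.~Gander and M.~Outrata. Spectral analysis of implicit $s$-stage block Runge--Kutta preconditioners. \emph{SIAM J. Sci. Comput.}, 46:A2047--A2072, 2024.

\bibitem{HW} E.~Hairer and G.~Wanner. \emph{Solving Ordinary Differential Equations II}. Springer, second edition, 1996.

\bibitem{HS} P.~J.~van der Houwen and J.~J.~B.~de Swart. Triangularly implicit iteration methods for ODE-IVP solvers. \emph{SIAM J. Sci. Comput.}, 18:41--55, 1997.

\bibitem{KLS} R.~Koekoek, P.~A.~Lesky and R.~F.~Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem{NPZ} N.~Nikolov, P.~Pflug and W.~Zwonek. The Lempert function of the symmetrized polydisc in higher dimensions is not a distance. \emph{Proc. Amer. Math. Soc.}, 135:2921--2928, 2007.

\bibitem{OR} M.~Outrata and A.~Rani. Spectral analysis of a class of IRK stage preconditioners for linear wave equations. arXiv:2609.34620, 2026.

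\bibitem{PZ} P.~Pflug and W.~Zwonek. Description of all complex geodesics in the symmetrized bidisc. \emph{Bull. London Math. Soc.}, 37:575--584, 2005.

\bibitem{Rani} A.~Rani, P.~Ghysels, V.~Howle, K.~Long and M.~Outrata. Efficient solution of fully implicit Runge--Kutta methods for linear wave equations. \emph{SIAM J. Sci. Comput.}, pages S183--S206, 2025. doi:10.1137/24M1677484.

\bibitem{SV1} E.~B.~Saff and R.~S.~Varga. Zero-free parabolic regions for sequences of polynomials. \emph{SIAM J. Math. Anal.}, 7:344--357, 1976.

\bibitem{SV2} E.~B.~Saff and R.~S.~Varga. On the zeros and poles of Pad\'e approximants to $e^z$. II. In \emph{Pad\'e and Rational Approximation}, pages 195--213. Academic Press, 1977.

\bibitem{SV3} E.~B.~Saff and R.~S.~Varga. On the zeros and poles of Pad\'e approximants to $e^z$. III. \emph{Numer. Math.}, 30:241--266, 1978.

\bibitem{South} B.~S.~Southworth, O.~Krzysik, W.~Pazner and H.~De~Sterck. Fast solution of fully implicit Runge--Kutta and discontinuous Galerkin in time for numerical PDEs, Part I: The linear setting. \emph{SIAM J. Sci. Comput.}, 44:A416--A443, 2022.

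\end{thebibliography}

\end{document}
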